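\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title[Exact Erasure Robustness of Bernoulli Matrices]{On the Exact Erasure Robustness Exponent of Bernoulli Random Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An adversary erases rows of an $n\times m$ random matrix, with $n/m\to\gamma>1$, until $m+r$ rows are left. We ask how small the least singular value can become. Sharp answers have so far required entries with a density. For Bernoulli matrices, and every $1\le r=o(m)$, we show that the answer is
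$\sqrt n\exp\big(-(h(\gamma)+o(1))m/(r+1)\big)$ if $\gamma<2$ and zero if $\gamma>2$, where $h(\gamma)=\gamma\ln\gamma-(\gamma-1)\ln(\gamma-1)$. Thus Bernoulli and Gaussian matrices have the same exponent until half of the rows are erased. More generally, we prove the formula for all sub-gaussian entries under an explicit condition on their atoms. The condition is void for atomless laws, and it allows $r=0$ when the atoms are small enough. We also obtain the strong restricted isometry property, with an explicit level, when the number of surviving rows barely exceeds the sparsity. The main tool is a two-sided small ball estimate for normals of random hyperplanes, valid at exponentially small scales and for all sets of rows at once.
\end{abstract}

\keywords{Bernoulli random matrices, strong restricted isometry property, erasure robust frames, least singular value, universality}
\subjclass[2020]{60B20, 42C15, 94A12}

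\maketitle

\section{Introduction}

\subsection{Background on Erasure Robustness}

A signal $x\in\R^m$ is encoded as $\Phi x$ with $\Phi\in\R^{n\times m}$, and some of the measurements are lost. The receiver holds $\Phi_Tx$, where $\Phi_T$ consists of the rows indexed by $T\subseteq[n]=\{1,\dots,n\}$. To recover sparse signals stably whatever the loss, one needs the restricted isometry property of Cand\`es and Tao \cite{CT} for all large sets $T$ simultaneously. Write $\|x\|_0$ for the number of non-zero entries of $x$.

\begin{defn}
A matrix $A\in\R^{n\times m}$ has the \emph{strong restricted isometry property} (SRIP) of order $s$ and level $[\theta,\omega,\beta]$ if
$$\theta\|x\|_2^2\le\|A_Tx\|_2^2\le\omega\|x\|_2^2\qquad\text{whenever }\|x\|_0\le s\text{ and }|T^c|\le\beta n.$$
\end{defn}

The notion comes from \cite{DLBB,VX}. We omit the customary requirement $\omega<2$, which can be met by rescaling. The case $s=m$ gives the numerically erasure robust frames of Fickus and Mixon \cite{FM}. For $A=\Phi/\sqrt n$ and $k$ surviving rows, the best lower level $\theta$ is the square of
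$$M_{k,s}(\Phi)=\min\Big\{\tfrac1{\sqrt n}\|\Phi_Tx\|_2:\ |T|=k,\ \|x\|_2=1,\ \|x\|_0\le s\Big\}.$$
We put $M_k=M_{k,m}$. This is the normalized least singular value of the worst submatrix with $k$ rows.

For Gaussian matrices with $n=O(m)$, Wang \cite{Wang} proved that $M_k$ stays bounded below as long as $k/m$ stays above a constant greater than $1$. Han and Xu \cite{HX} estimated the Gaussian SRIP levels for every erasure ratio. A \emph{Bernoulli random matrix}, whose entries are independent uniform signs, cannot tolerate so much, since two of its columns agree in about half of the rows. Lu \cite{Lu} proved the SRIP for these matrices when $\beta$ is below a constant close to $0.0376$ and $n$ is a large multiple of $s\ln(em/s)$. That paper asks what happens between this ratio and $\frac12$, and it points to a connection with the singularity of Bernoulli matrices. It is the starting point of the present work.

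\subsection{Erasure Close to the Limit}

The most delicate case is the one in which hardly more than $m$ rows survive. Let $n/m\to\gamma>1$ and put
$$h(\gamma)=\gamma\ln\gamma-(\gamma-1)\ln(\gamma-1),$$
so that $\binom nk=e^{(h(\gamma)+o(1))m}$ for $k=m+o(m)$. Shmalo \cite{Sh} showed that $M_m=e^{-(h(\gamma)+o(1))m}$ for real Gaussian matrices. Entries with a bounded density, and submatrices with surplus rows, are treated by Yang, Wen and Shmalo \cite{YWS} and by Wen, H\"aggblom and Yang \cite{WHY}. The density supplies small ball estimates at exponentially small scales. The breakdown of the lower estimate for atomic entries is discussed in \cite[Section 6]{Sh}.

Much is known about a single Bernoulli matrix. Rudelson and Vershynin \cite{RV08,RV09} bounded the lower tail of its least singular value up to an exponentially small additive error. For square matrices, Tikhomirov \cite{Ti} obtained the optimal base $\frac12$ in this error; see \cite{JSS,HSW,Gong} for later progress. However, no bound of this form can settle our problem. A given set of $k$ rows has two equal columns with probability at least $2^{-k}$, and $\binom nk2^{-k}$ is exponentially large once $\gamma>1.3$. Moreover, such bounds do not show that badly conditioned submatrices exist.

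\subsection{Contributions and the Structure of the Paper}

Let the entries of $\Phi$ be independent copies of a sub-gaussian random variable $\xi$ with mean zero and variance one. Only two features of its law enter our results:
$$p=\max_{y\in\R}\PP(\xi=y),\qquad
p_*=\sup_{j\ge1}\ \sup_{x\in\R^j\setminus\{0\}}\PP(x_1\xi_1+\dots+x_j\xi_j=0).$$
Here the $\xi_i$ are independent copies of $\xi$. Conditioning on all but one of them shows that $p_*\le p<1$. For Bernoulli entries $p=p_*=\frac12$.

Our main result, Theorem \ref{main}, states that for $0\le r=o(m)$, with probability tending to one,
\begin{equation}\label{law}
M_{m+r}(\Phi)=\exp\Big(-\frac{(h(\gamma)+o(1))\,m}{r+1}\Big)
\qquad\text{if}\quad \gamma p_*<1\quad\text{and}\quad p<e^{-h(\gamma)/(r+1)}.
\end{equation}
The first condition is sharp, because $M_{m+r}=0$ when $\gamma p_*>1$. We point out three cases.

\begin{itemize}
\item For Bernoulli matrices and $r\ge1$, the second condition follows from the first. So the Gaussian exponent holds at every erasure ratio below $\frac12$, and recovery is impossible above it.
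\item For atomless $\xi$ both conditions are void. No density is needed, and $r$ may grow at any sublinear rate.
\item For $n=2m-1$ and $r=0$, formula \eqref{law} gives the exponential rate of the Balan--Wang stability constant in real phase retrieval whenever $p<\frac14$. This includes entries that are uniform on five points.
\end{itemize}

To our knowledge, \eqref{law} was not known for any law with an atom. Its lower bound comes from Theorem \ref{srip}, which gives the SRIP with an explicit level for sparsity proportional to $n$, uniformly in the number of surplus rows. One case remains open for Bernoulli matrices: with no surplus row, we prove \eqref{law} only for $\gamma<\gamma_0\approx1.2938$.

We use the division of the sphere into compressible and incompressible vectors from \cite{RV08}. From Tikhomirov \cite{Ti} we take two ideas. One first shows that coefficient vectors with poor anti-concentration are superexponentially rare, and one then transfers this to a random normal at the largest scale where anti-concentration fails. Jain, Sah and Sawhney extended that method to other discrete laws and to higher corank \cite{JSS,JSS2}. Those works give upper bounds on small ball probabilities, whereas we also need lower bounds. We obtain both from high moments of a Fourier integral, of the kind used in random number partitioning \cite{BCP}. As in \cite{Sh}, badly conditioned submatrices are found by a second moment argument over hyperplane normals. Here a new difficulty appears: one discrete row may have too little randomness to decorrelate two normals. We overcome it by exchanging that row with another.

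Section 2 proves the small ball estimates. Section 3 applies them to erasures and contains the main results. Section 4 discusses what is left open.

\section{On Linear Combinations of Sub-gaussian Random Variables}

From now on $\xi$ is fixed, and a \emph{random matrix} or \emph{random vector} has independent entries distributed as $\xi$. The letter $X$ denotes a random vector, $\|A\|$ is the operator norm, and $\|A\|_2$ is used only for vectors. Positive constants $c,C$ may change from line to line. They may depend on $\xi$ and on parameters declared to be fixed, but never on the dimensions.

\subsection{Atoms and Small Ball Probabilities}

Let $\cL(\tau)=\sup_y\PP(|\xi-y|\le\tau)$. Then $\cL(\tau)\to p$ as $\tau\to0$. We use three standard facts; see \cite[Theorem 4.4.5]{Ve} for the first and \cite{Pe} for the others.

\begin{itemize}
\item[(F1)] For fixed $\Lambda,K$ there is $L$ such that a random matrix with at most $\Lambda m$ rows and columns has norm at most $L\sqrt m$, with probability at least $1-e^{-Km}$.
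\item[(F2)] (Berry--Esseen) The distribution function of $\langle X,x\rangle$ differs from that of $N(0,\|x\|_2^2)$ by at most $C\|x\|_\infty/\|x\|_2$.
\item[(F3)] (Kolmogorov--Rogozin) If $J$ coordinates of $x$ have modulus at least $\rho>0$, then $\langle X,x\rangle$ falls in any given interval of length $c\rho$ with probability at most $C/\sqrt J$.
\end{itemize}

\begin{lem}\label{pstar}
For each $\eta>0$ there is $a>0$ such that $\PP(|\langle X,x\rangle|\le a)\le p_*+\eta$ for every unit vector $x$ in every dimension.
\end{lem}

\begin{proof}
Otherwise there are unit vectors $x^{(i)}$ and numbers $a_i\to0$ for which the inequality fails. Order the coordinates of each $x^{(i)}$ by decreasing modulus and append zeros. Along a subsequence, $x^{(i)}$ converges coordinatewise to some $x$. If $x$ has infinite support, the probabilities tend to zero by (F3). If $x$ has finite support and $\|x\|_2<1$, the part of $x^{(i)}$ outside this support has Euclidean norm bounded below and maximum norm tending to zero. The probabilities then tend to zero by (F2). In the remaining case $\langle X,x^{(i)}\rangle\to\langle X,x\rangle$ in $L^2$, so their upper limit is at most $\PP(\langle X,x\rangle=0)\le p_*$. Each case is a contradiction.
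\end{proof}

The next lemma is the source of the scale $p^m$.

\begin{lem}\label{integral}
Fix $q\in(p,1)$ and an integer $R\ge1$. For $u\in\R^R$ let $\psi(u)=\E e^{-\langle X,u\rangle^2/2}$. Then
$$\int_{\R^R}\psi(u)^me^{-t^2\|u\|_2^2/2}\,du\le C\qquad\text{for all }m\ge R\text{ and }q^m\le t\le1.$$
\end{lem}

\begin{proof}
Let $\Xi$ be an $m\times R$ random matrix with singular values $\sigma_1,\dots,\sigma_R$. Since $\psi(u)^m=\E e^{-\|\Xi u\|_2^2/2}$, the integral equals $(2\pi)^{R/2}\,\E\prod_i(\sigma_i^2+t^2)^{-1/2}$.

Let $1\le j\le R$ and let $W\in\R^{R\times j}$ have orthonormal columns. By the Cauchy--Binet formula, some $j\times j$ submatrix of $W$ has determinant of modulus at least $2^{-R/2}$. Its singular values are at most $1$, so its inverse has norm at most $2^{R/2}$. Conditioning on the other $R-j$ coordinates of $X$, we get for $0<a<1$
$$\PP\big(\|W^\top X\|_2\le a(1+\|X\|_2)\big)\le\PP(\|X\|_2>a^{-1/2})+\cL(2^{1+R/2}\sqrt a)^j.$$
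Fix $a$ so small that the right side is at most $q^j$ for every $j\le R$.

Take a finite $a$-net, in the operator norm, of the set of all such $W$. If $j$ singular values of $\Xi$ are at most $a$, then for some $W$ in the net every row $X$ of $\Xi$ satisfies $\|W^\top X\|_2\le a(1+\|X\|_2)$. This has probability at most $Cq^{jm}$. If exactly $j$ singular values are at most $a$, the product above is at most $a^{-R}t^{-j}$. Summing over $0\le j\le R$ proves the lemma.
\end{proof}

\subsection{A Local Estimate at Exponentially Small Scales}

We treat vectors and pairs of vectors together. Let $\ell\in\{1,2\}$. For $V\in\R^{m\times\ell}$ and $t>0$ put
$$Q(V,t)=\PP(\|V^\top X\|_\infty\le t),\qquad g_t(V)=\E\exp\Big(-\frac{\|V^\top X\|_2^2}{2t^2}\Big).$$

\begin{defn}
Let $\alpha\in(0,1)$. We call $V$ \emph{$\alpha$-spread} if $\|V\|\le2$ and $\|V\theta-y\|_2\ge\alpha\|\theta\|_2$ for all $\theta\in\R^\ell$ and all $y$ with $\|y\|_0\le\alpha m$. A unit vector that is not $\alpha$-spread is \emph{$\alpha$-compressible}.
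\end{defn}

Let $\varphi$ be the characteristic function of $\xi$, and let $F(x)=\prod_i\varphi(x_i)$. The Gaussian Fourier integral gives
\begin{equation}\label{fourier}
(2\pi)^{\ell/2}t^{-\ell}g_t(V)=\int_{\R^\ell}F(V\theta)e^{-t^2\|\theta\|_2^2/2}\,d\theta=I_t(V)+H_t(V).
\end{equation}
Here $I_t$ is the integral over $\|\theta\|_2\le b\sqrt m$ and $H_t$ is the remainder, for a cutoff $b>0$. Both are real, by the symmetry $\theta\mapsto-\theta$. Define
$$\cB_t=\{V\in\R^{m\times\ell}:|H_t(V)|>1/m\}.$$

\begin{lem}[\textbf{low frequencies}]\label{low}
Fix $\alpha$. There are $b,t_0>0$ such that the following holds for large $m$. If $t\le t_0$ and $V\notin\cB_t$ is $\alpha$-spread, then $g_t(V)\le Ct^\ell$. If also $\ell=1$, then $g_t(V)\ge ct$.
\end{lem}

\begin{proof}
Let $x=V\theta$ with $\|\theta\|_2=1$. Fewer than $\alpha m$ coordinates of $x$ exceed $2/\sqrt{\alpha m}$ in modulus. Hence the set $J$ of the other coordinates satisfies $\sum_{i\in J}x_i^2\ge\alpha^2$. Since $|\varphi(u)|\le e^{-u^2/4}$ near zero, a small enough $b$ gives
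$$|F(V\theta)|\le e^{-\alpha^2\|\theta\|_2^2/4}\qquad\text{for }\|\theta\|_2\le b\sqrt m.$$
Thus $|I_t(V)|\le C$, which proves the upper bound. The same estimate gives $|I_t(V)-I_\tau(V)|\le C\tau^2$ for $t\le\tau$.

Now let $\ell=1$ and $V=x$. By Chebyshev's inequality, $|\sum_{i\notin J}x_i\xi_i|\le4$ with probability at least $\frac34$. Applying (F2) to the sum over $J$, we obtain $Q(x,\tau)\ge c\tau-C/\sqrt m$ for $\tau\le1$. Also $g_\tau\ge e^{-1/2}Q(\cdot,\tau)$, and for fixed $\tau$ we have $H_\tau(x)\to0$ uniformly in $x$ as $m\to\infty$. Therefore $I_\tau(x)\ge c_0$ for large $m$, with $c_0>0$ independent of $\tau$. Choose $\tau=t_0$ so small that $Ct_0^2\le c_0/2$. Then $I_t(x)\ge c_0/2$ for all $t\le t_0$, and \eqref{fourier} gives the lower bound.
\end{proof}

\begin{lem}[\textbf{high frequencies}]\label{high}
Fix $b,K>0$ and $q\in(p,1)$. Let $G\in\R^{m\times\ell}$ have independent $N(0,1/m)$ entries. There is $\varepsilon>0$ such that, for large $m$,
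$$\PP(G\in\cB_t)\le e^{-Km}$$
whenever $\ell=1$ and $q^m\le t\le1$, or $\ell=2$ and $e^{-\varepsilon m}\le t\le1$.
\end{lem}

\begin{proof}
Let $\zeta$ be a standard normal variable and let $R$ be an even integer. The function $|\varphi|^R$ is the characteristic function of a sum $S_R$ of $R/2$ independent copies of $\xi_1-\xi_2$. By the central limit theorem,
$$\omega_R:=\sup_{|u|\ge b}\E|\varphi(u\zeta)|^R=\E e^{-b^2S_R^2/2}\longrightarrow0\qquad(R\to\infty).$$

Let $\ell=1$. The function $\psi$ of Lemma \ref{integral} can be written as $\psi(u)=\E\prod_{j\le R}\varphi(u_j\zeta)$. We expand the $R$-th power of $H_t$, use the independence of the coordinates of $G$, and substitute $\theta_j=\sqrt m\,u_j$. This gives
$$\E H_t(G)^R=m^{R/2}\int_{\min_j|u_j|>b}\psi(u)^me^{-mt^2\|u\|_2^2/2}\,du.$$
On this domain $0\le\psi\le\omega_R$, by H\"older's inequality. Choose $q_1\in(p,q)$ and $\nu\in(0,1)$ with $q_1^{1-\nu}\le q$, and let $m'=\lceil(1-\nu)m\rceil$. Then $t\ge q_1^{m'}$. Bound $m-m'$ of the factors $\psi$ by $\omega_R$, and apply Lemma \ref{integral} to the others. Markov's inequality yields
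$$\PP(G\in\cB_t)\le C_R\,m^{3R/2}\,\omega_R^{\nu m-1}.$$
Since $\nu$ does not depend on $R$, a large fixed $R$ proves the claim.

Let $\ell=2$. The coordinates of $G\theta$ are independent $N(0,\|\theta\|_2^2/m)$ variables. Hence $\E|F(G\theta)|^R\le\omega_R^m$ for $\|\theta\|_2>b\sqrt m$. By the inequalities of Minkowski and Markov,
$$\PP(G\in\cB_t)\le(2\pi m/t^2)^R\,\omega_R^m.$$
Choose first $R$ large and then $\varepsilon$ small.
\end{proof}

\subsection{Normals of Random Hyperplanes}

We now pass from Gaussian coefficients to the normal of a random hyperplane. Let $B$ be the Euclidean unit ball of $\R^m$. Let $Z\in\R^{m\times\ell}$ have independent columns, each uniform in $B$.

\begin{lem}\label{perturb}
Fix $q\in(0,1)$. Let $V\in\R^{m\times\ell}$, $t>0$ and $\Gamma=g_t(V+tZ)$.
\begin{enumerate}[(i)]
\item With probability at least $\frac34$ we have $\Gamma\ge c\,(Q(V,t)-q^{3m})$.
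\item If $Q(V,\tau)\le A\tau^\ell$ for all $\tau\ge t$, then for every $\lambda\ge1$
$$\E\Gamma\le Q(V,\lambda t)+CA\lambda^{-2}t^\ell+q^{3m}.$$
\end{enumerate}
\end{lem}

\begin{proof}
By (F1), choose $L$ with $\PP(\|X\|_2>L\sqrt m)\le q^{3m}$. For fixed $X$ with $\|X\|_2\le L\sqrt m$, we have $\E_Z\|Z^\top X\|_2^2\le2L^2$ and $\E_Z\|Z^\top X\|_2^4\le12L^4$.

(i) For such $X$, the event $\|Z^\top X\|_2>4L$ has probability at most $\frac18$. Consider the set of $X$ with $\|V^\top X\|_\infty\le t$ and $\|X\|_2\le L\sqrt m$. By Markov's inequality, with probability at least $\frac34$ over $Z$, at least half of the mass of this set satisfies $\|Z^\top X\|_2\le4L$. There the integrand defining $\Gamma$ is at least $e^{-(2+4L)^2/2}$.

(ii) If $\|X\|_2\le L\sqrt m$ and $\|V^\top X\|_\infty>yt$, the mean of the integrand over $Z$ is at most
$$e^{-y^2/8}+\PP_Z(\|Z^\top X\|_2>y/2)\le Cy^{-4}.$$
Sum over the ranges $yt<\|V^\top X\|_\infty\le2yt$ with $y=\lambda,2\lambda,4\lambda,\dots$, and use $\ell\le2$.
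\end{proof}

Let $\Phi$ be a random matrix with $m$ columns. For each set $U$ of $m-1$ rows, let $v_U$ be a unit vector in $\ker\Phi_U$, chosen as a measurable function of $\Phi_U$. We call a unit vector $v\in\R^m$ \emph{$(q,C_0)$-regular}, where $C_0\ge1$, if
$$\tau/C_0\le Q(v,\tau)\le C_0\tau\qquad\text{for all }q^m\le\tau\le1.$$
The upper bound then also holds for $\tau>1$.

\begin{thm}[\textbf{regularity of random normals}]\label{normal}
Fix $\alpha\in(0,1)$ and $q\in(p,1)$.
\begin{enumerate}[(i)]
\item There is $C_0$ such that for every $K$ and all large $m$,
$$\PP\big(v_U\text{ is $\alpha$-spread but not $(q,C_0)$-regular}\big)\le e^{-Km}.$$
\item For every $C_0$ there is $C_0'$ with the following property. For every $K$ there is $\varepsilon>0$ such that, for large $m$ and any two sets $U,U'$, the following event has probability at most $e^{-Km}$: both columns of $V=(v_U,v_{U'})$ are $(q,C_0)$-regular, $V$ is $\alpha$-spread, and $Q(V,\tau)>C_0'\tau^2$ for some $\tau\ge e^{-\varepsilon m}$.
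\end{enumerate}
\end{thm}

\begin{proof}
We prove both parts together, with $\ell=1$ in (i) and $\ell=2$ in (ii). Write $V=(v_{U_1},\dots,v_{U_\ell})$ and suppose that $V$ is $\alpha$-spread. In (ii), suppose also that its columns are regular.

Take $b,t_0$ from Lemma \ref{low} for $\alpha/2$, with $t_0\le\alpha/4$. Then $V+tZ$ is $\alpha/2$-spread for every $t\le t_0$. Fix $q_0\in(p,q)$. We use Lemmas \ref{high} and \ref{perturb} with $q_0$ in place of $q$, and with a constant $K'$, chosen at the end, in place of $K$. Put $t_1=q_0^m$ in (i). In (ii) put $t_1=e^{-\varepsilon m}$, where $\varepsilon$ comes from Lemma \ref{high} and is decreased so that $e^{-\varepsilon}>q$. Let $\cT$ be the set of numbers $2^{-i}t_0$ in $[t_1,t_0]$. It has $O(m)$ elements. Call $t\in\cT$ \emph{exceptional} if
$$\PP_Z(V+tZ\in\cB_t)\ge\tfrac12.$$
If $t$ is not exceptional, Lemma \ref{low} and Lemma \ref{perturb}(i) apply to a common value of $Z$. Hence
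\begin{equation}\label{upperQ}
Q(V,t)\le Ct^\ell.
\end{equation}

\emph{Suppose that no scale is exceptional.} By \eqref{upperQ} and monotonicity, $Q(V,\tau)\le C\tau^\ell$ for all $\tau\ge t_1$. This is all that (ii) requires. For $\ell=1$, Lemma \ref{low} also gives $\E_Zg_t(V+tZ)\ge ct$ for $t\in\cT$. By Lemma \ref{perturb}(ii) with a large fixed $\lambda$, we get $Q(V,\lambda t)\ge ct/2$. Since $2\lambda q_0^m\le q^m$ for large $m$, the vector $V$ is $(q,C_0)$-regular for a suitable $C_0$. None of these constants depends on $K'$.

\emph{Suppose that $t$ is the largest exceptional scale.} Then \eqref{upperQ} holds at all larger scales, so $Q(V,\tau)\le C\tau^\ell$ for all $\tau\ge t$. (For $\tau>t_0/2$ this is trivial.) Lemma \ref{perturb}(ii) with $\lambda=1$ gives $\E_Zg_t(V+tZ)\le Ct^\ell$. In (ii) it also bounds the mean of $g_t$ at each column of $V+tZ$ by $Ct$. By Markov's inequality there is $C_1\ge1$, independent of $K'$, such that $V+tZ$ belongs with probability at least $\frac14$ to the deterministic set
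$$\cN_t=\big\{Y=(y_1,\dots,y_\ell)\in\cB_t\cap(2B)^\ell:\ g_t(Y)\le C_1t^\ell,\ g_t(y_i)\le C_1t\text{ for all }i\big\}.$$
The density of $N(0,I/m)$ on $2B$ is at least $(m/2\pi)^{m/2}e^{-2m}$, and the volume $|B|$ is at least $(2/\sqrt m)^m$. Thus Lemma \ref{high} gives $|\cN_t|\le(10^m|B|)^\ell e^{-K'm}$. Consider
$$J_t=\int_{\cN_t}\exp\Big(-\frac1{2t^2}\sum_{i=1}^\ell\|\Phi_{U_i}y_i\|_2^2\Big)\,dY.$$
In the expectation of the integrand, a row that lies only in $U_i$ contributes $g_t(y_i)$. A row that lies in two of the sets contributes $g_t(Y)$. Therefore
$$\E J_t\le(C_1t)^{\ell(m-1)}(10^m|B|)^\ell e^{-K'm}.$$

By (F1), choose $L$ so that all $\|\Phi_{U_i}\|\le L\sqrt m$ outside an event of probability $e^{-(K+1)m}$. Under these norm bounds, $Y=V+tZ$ satisfies $\|\Phi_{U_i}y_i\|_2\le tL\sqrt m$. So if $t$ is the largest exceptional scale, then
$$J_t\ge\tfrac14e^{-\ell L^2m/2}(t^m|B|)^\ell.$$
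By Markov's inequality this has probability at most $C_2^mt^{-\ell}e^{-K'm}$, where $C_2$ does not depend on $K'$. Since $t^{-\ell}\le q_0^{-2m}$, we finish by taking $K'$ large and summing over $t\in\cT$.
\end{proof}

\section{Random Matrices under Arbitrary Erasure of Rows}

We keep the following notation in this section.
\begin{itemize}
\item $\Phi$ is an $n\times m$ random matrix with rows $\phi_1,\dots,\phi_n$.
\item If $k$ rows act on $s$ columns, then $d=k-s+1$. In particular, $d=r+1$ when $s=m$ and $k=m+r$.
\item ``With high probability'' means with probability tending to one.
\end{itemize}

\subsection{Auxiliary Results}

The obstruction measured by $p_*$ comes from compressible vectors. We handle these for all sets $T$ at once, without a union bound over $T$.

\begin{lem}\label{comp}
Fix $\eta\in(0,1-p_*]$ and $\Lambda$. There are $\alpha,\kappa>0$ such that, if $m\le\Lambda n$, the following holds with probability at least $1-2e^{-cn}$:
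$$\|\Phi_Tx\|_1\ge\kappa n\quad\text{for all $\alpha$-compressible $x$ and all }|T|\ge(p_*+\eta)n.$$
\end{lem}

\begin{proof}
Take $a$ from Lemma \ref{pstar} for $\eta/3$, and fix a unit vector $x$. By Hoeffding's inequality, outside probability $e^{-2\eta^2n/9}$ at most $(p_*+2\eta/3)n$ rows satisfy $|\langle\phi_i,x\rangle|\le a$. Hence
\begin{equation}\label{single}
\PP\Big(\min_{|T|\ge(p_*+\eta)n}\|\Phi_Tx\|_1<a\eta n/3\Big)\le e^{-2\eta^2n/9}.
\end{equation}
An $\alpha$-compressible vector is within $2\alpha$ of a unit vector with at most $\alpha m$ non-zero entries. So the compressible vectors have a $3\alpha$-net of at most $(3e/\alpha^2)^{\alpha m}$ unit vectors. If $\|\Phi\|\le L\sqrt n$, passing to the net changes $\|\Phi_Tx\|_1$ by at most $3\alpha Ln$. For small $\alpha$, the lemma follows from \eqref{single}, a union bound over the net, and (F1).
\end{proof}

Once compressible vectors are excluded, the additive error in the lower tail is smaller than any given exponential. We use the $\ell_1$ norm because its minimizer can be taken to be a hyperplane normal.

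\begin{lem}[\textbf{lower tail}]\label{tail}
Fix $\alpha,\Lambda,K$ and $q\in(p,1)$. Let $A$ be a $k\times s$ random matrix with $s\le k\le\Lambda s$. For large $s$ and all $\tau\ge q^s$,
$$\PP\Big(\min_{\|x\|_2=1}\|Ax\|_1\le\tau d<\inf_{x\ \alpha\text{-compressible}}\|Ax\|_1\Big)\le\Big(\frac{Ck\tau}{d}\Big)^d+e^{-Ks}.$$
\end{lem}

\begin{proof}
We first show that the minimum is attained at $v_U$ for some set $U$ of $s-1$ rows. If $A$ is not injective, take a set $U$ whose rows span the row space. Otherwise take an extreme point $x$ of the polytope $\{\|Ax\|_1\le1\}$ with the largest Euclidean norm. Then $x/\|x\|_2$ is a minimizer. Suppose that the rows orthogonal to $x$ had rank at most $s-2$. They would annihilate some $y\ne0$ with $\sum_i\operatorname{sign}((Ax)_i)(Ay)_i=0$, and $x\pm\epsilon y$ would lie in the polytope for small $\epsilon$. This is impossible, so these rows have rank $s-1$. Take $U$ to be a basis among them.

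On the event in the lemma, this $v_U$ is $\alpha$-spread. By Theorem \ref{normal}(i) and a union bound over at most $2^{\Lambda s}$ sets, all $\alpha$-spread vectors $v_U$ are $(q,C_0)$-regular outside probability $e^{-Ks}$. For a regular vector $v$,
$$\E e^{-|\langle X,v\rangle|/\tau}=\int_0^\infty e^{-y}Q(v,y\tau)\,dy\le2C_0\tau.$$
The $d$ rows outside $U$ are independent of $v_U$. By Markov's inequality, the probability that $v_U$ is regular and $\|Av_U\|_1\le\tau d$ is at most $(2eC_0\tau)^d$. Finally, there are $\binom kd\le(ek/d)^d$ sets $U$.
\end{proof}

The next two lemmas prepare the second moment argument for bounded $d$.

\begin{defn}
Fix $q,C_0,L,\kappa$ and $\delta\in(0,\frac14)$. A set $T$ of at least $m-1$ rows is \emph{admissible} if
\begin{enumerate}[(a)]
\item $\|\Phi_T\|\le L\sqrt m$;
\item $v_U$ is $(q,C_0)$-regular for every $U\subseteq T$ with $|U|=m-1$;
\item $\|\Phi_T^\top u\|_2\ge\kappa\sqrt m\,\|u\|_2$ for every $u\in\R^T$ with $\|u\|_0\le(1-\delta)m$.
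\end{enumerate}
\end{defn}

A subset of an admissible set is admissible if it has at least $m-1$ elements.

\begin{lem}[\textbf{exchange of rows}]\label{exchange}
Fix $j\ge1$ and let $m$ be large. Let $T$ be admissible with $|T|=m-1+j$, and suppose that $\|\Phi_Tv\|_2\le t\sqrt j$ for some unit vector $v$ and some $t\le1$. Let $P\subseteq T$ with $|P|\ge4\delta m$. Then at least $(\delta m)^j$ ordered $j$-tuples $\Psi$ of distinct elements of $P$ satisfy
$$\|\Phi_\Psi v_{T\setminus\Psi}\|_\infty\le Ct\sqrt m.$$
\end{lem}

\begin{proof}
By the singular value decomposition, there is $W\in\R^{T\times j}$ with orthonormal columns and $\|\Phi_T^\top W\|\le t\sqrt j$. Denote its rows by $W_i$. Put $a=\min\{\frac12,\frac\kappa{4L}\}$.

For a unit vector $y\in\R^j$, fewer than $2\delta m$ coordinates of $u=Wy$ have modulus below $a/\sqrt m$. Otherwise, set $\lceil2\delta m\rceil$ such coordinates to zero. The resulting vector $u'$ has $\|u-u'\|_2\le a$ and $\|u'\|_0\le(1-\delta)m$. Then (a) and (c) give
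$$\kappa\sqrt m/2\le\|\Phi_T^\top u'\|_2\le\sqrt j+\kappa\sqrt m/4,$$
which is false for large $m$. Also, since $\sum_i\|W_i\|_2^2=j$, at most $\delta m$ rows have $\|W_i\|_2^2>j/(\delta m)$.

Choose the elements of $\Psi$ one at a time. At each step take a unit vector $y$ orthogonal to the rows of $W$ already chosen. At least $\delta m$ indices $i\in P$ satisfy both $|\langle W_i,y\rangle|\ge a/\sqrt m$ and $\|W_i\|_2^2\le j/(\delta m)$, and we allow any of them. Every tuple obtained in this way has $|\det W_\Psi|\ge(a/\sqrt m)^j$ and $\|W_\Psi\|\le C/\sqrt m$. Hence $\|W_\Psi^{-1}\|\le C\sqrt m$. The lemma now follows from the identity
$$W_\Psi^\top\Phi_\Psi v_{T\setminus\Psi}=W^\top\Phi_Tv_{T\setminus\Psi},$$
whose right side has norm at most $t\sqrt j$.
\end{proof}

For disjoint sets of rows $U,D$ with $|U|=m-1$, and for $q^m\le t\le1$, define
\begin{equation}\label{weight}
w_{U,D}=Q(v_U,t)^{-|D|}\,\one\{\|\Phi_Dv_U\|_\infty\le t\}
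\end{equation}
if $v_U$ is $(q,C_0)$-regular, and $w_{U,D}=0$ otherwise. Given $\Phi_U$, its mean is $1$ when $v_U$ is regular. Moreover $w_{U,D}\le(C_0/t)^{|D|}$. We need admissibility to remain likely after weighting by this rare event.

\begin{lem}\label{first}
Fix $d\ge1$, $q\in(p,1)$ and $\delta\in(0,\frac14)$. The constants $C_0,L,\kappa$ can be chosen so that, for $|D|=d$ and uniformly in $q^m\le t\le1$,
$$\E\big[w_{U,D}\one\{U\cup D\text{ is admissible}\}\big]\longrightarrow1.$$
\end{lem}

\begin{proof}
Put $T=U\cup D$. Apply Lemma \ref{comp} to $\Phi_U$ with $\eta=(1-p_*)/2$. For some $\alpha$, with high probability, every unit vector annihilated by at least $m-1-d$ rows of $\Phi_U$ is $\alpha$-spread. Call this event $\Omega$, and take $C_0$ from Theorem \ref{normal}(i).

Let $\mu(E)=\E[w_{U,D}\one_E]$. The total mass of $\mu$ is the probability that $v_U$ is regular, which tends to $1$. Three properties of $\mu$ follow from \eqref{weight} and the independence of the rows.
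\begin{enumerate}[(1)]
\item There is a constant $K_0$ such that $\mu(E)\le e^{K_0m}\PP(E)$ for all events $E$.
\item If $E$ depends only on $\Phi_U$, then $\mu(E)\le\PP(E)$.
\item Let $i\in D$. If $E$ has conditional probability at most $\rho$ given all rows except $\phi_i$, then $\mu(E)\le C_0\rho/t$.
\end{enumerate}

For large $L$, condition (a) fails with $\mu$-measure $o(1)$, by (F1) and (1). By (2), $\mu(\Omega^c)=o(1)$. On $\Omega$, all the normals in condition (b) are $\alpha$-spread. So (b) fails with $\mu$-measure $o(1)$, by Theorem \ref{normal}(i), a union bound and (1).

For (c), we first find $\kappa_1>0$ such that every unit vector $u\in\R^T$ satisfies
\begin{equation}\label{planted}
\mu\big(\|\Phi_T^\top u\|_1<\kappa_1m,\ \|\Phi_T\|\le L\sqrt m\big)\le Ce^{-cm}.
\end{equation}
Let $a>0$ be a small constant. Suppose first that $\|u_D\|_\infty<a$, so that $\|u_U\|_2\ge\frac12$. By \eqref{single} for $\Phi_U^\top$ and by (2), we have $\|\Phi_U^\top u_U\|_1\ge\kappa_0m$ outside $\mu$-measure $e^{-cm}$, where $\kappa_0$ depends only on $\xi$. Under the norm bound, $\|\Phi_D^\top u_D\|_1\le aL\sqrt d\,m$. We fix $a$ so that this is at most $\kappa_0m/2$, and \eqref{planted} follows for $\kappa_1\le\kappa_0/2$.

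Suppose next that $|u_i|\ge a$ for some $i\in D$. Choose $p<q_1<q_2<q$. For a large fixed $\lambda$,
$$\sup_y\E e^{-\lambda|u_i\xi+y|}\le\cL\big(1/(a\sqrt\lambda)\big)+e^{-\sqrt\lambda}\le q_1.$$
Given all rows except $\phi_i$, the event $\|\Phi_T^\top u\|_1<\kappa_1m$ therefore has probability at most $e^{\lambda\kappa_1m}q_1^m$. This is at most $q_2^m$ for small $\kappa_1$. Since $t\ge q^m$, property (3) proves \eqref{planted}.

The net argument of Lemma \ref{comp} now gives $\alpha'>0$ such that, outside $\mu$-measure $o(1)$, we have $\|\Phi_T^\top u\|_1\ge\kappa_1m/2$ for all $\alpha'$-compressible $u\in\R^T$. Let $s=\lfloor(1-\delta)m\rfloor$. Apply Lemma \ref{tail} to each $m\times s$ matrix $\Phi_I^\top$ with $I\subseteq T$ and $|I|=s$. Note that $m-s+1\ge\delta m$, and that an $\alpha'$-compressible vector of $\R^I$ is $\alpha'$-compressible in $\R^T$. Take $K$ large and then a small constant $\tau<\kappa_1/2$. The sum over all $I$ of the probabilities in Lemma \ref{tail} is then at most $e^{-(K_0+1)m}$. By (1), outside $\mu$-measure $o(1)$ we have $\|\Phi_I^\top u\|_1\ge\tau\delta m\|u\|_2$ for all $I$ and $u$. This gives (c) with $\kappa=\tau\delta$.
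\end{proof}

\subsection{Main Results}

We begin with the lower bound, which allows sparse signals and any number of surplus rows.

\begin{thm}[\textbf{the SRIP close to the limit of erasure}]\label{srip}
Fix $\Lambda\ge1$ and $\eta\in(0,1-p)$. Let $s\le m\le\Lambda s$ and $s\le k\le n\le\Lambda s$. Put $d=k-s+1$ and $N=\binom nk\binom ms$. Suppose that
$$k\ge(p_*+\eta)n\qquad\text{and}\qquad N^{-1/d}\ge(p+\eta)^s.$$
Then for every $\epsilon\in[1/n,1]$,
$$\PP\Big(M_{k,s}(\Phi)\ge c\,\epsilon\Big(\frac dn\Big)^2N^{-1/d}\Big)\ge1-\epsilon^d-Ce^{-cn}.$$
\end{thm}

\begin{proof}
We may assume that $s$ is large. Take $\alpha,\kappa$ from Lemma \ref{comp}, let $q=p+\eta/2$, and put
$$\tau=c_1\epsilon\,\frac dn\,N^{-1/d}$$
with a small constant $c_1<\kappa$. Then $\tau\ge q^s$ and $\tau d<\kappa n$. On the event of Lemma \ref{comp}, each of the $N$ submatrices $A$ of size $k\times s$ has $\|Ax\|_1\ge\kappa n$ for all $\alpha$-compressible $x\in\R^s$. By Lemma \ref{tail}, the probability that this event holds and some submatrix has $\min_{\|x\|_2=1}\|Ax\|_1\le\tau d$ is at most
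$$N(Ck\tau/d)^d+Ne^{-Ks}.$$
Since $N\le4^{\Lambda s}$, this is at most $\epsilon^d+e^{-s}$ for large $K$ and small $c_1$. On the remaining event, $\|Ax\|_2/\sqrt n\ge\|Ax\|_1/n>\tau d/n$ for all these submatrices and all unit vectors $x$.
\end{proof}

\begin{thm}[\textbf{the exact erasure robustness exponent}]\label{main}
Let $m\to\infty$ and $n/m\to\gamma\in(1,\infty)$. Let $r=r(m)$ be integers with $0\le r=o(m)$.
\begin{enumerate}[(i)]
\item If $\gamma p_*<1$, and $p<e^{-h(\gamma)/(r+1)}$ for all large $m$, then
$$\frac{r+1}{m}\ln M_{m+r}(\Phi)\longrightarrow-h(\gamma)\qquad\text{in probability}.$$
\item If $\gamma p_*>1$, then $M_{m+r}(\Phi)=0$ with high probability.
\end{enumerate}
\end{thm}

\begin{proof}
In case (ii), some fixed non-zero vector $x$ of finite support has $\PP(\langle X,x\rangle=0)>1/\gamma$. By the law of large numbers, more than $m+r$ rows annihilate it with high probability.

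We turn to (i). Write $h=h(\gamma)$ and $d=r+1$. By passing to subsequences, we may assume that $d$ is constant or that $d\to\infty$.

\medskip
\emph{The lower bound.} For small $\eta$, Theorem \ref{srip} applies with $s=m$, $k=m+r$ and $\epsilon=d/n$. With high probability it gives
$$\frac dm\ln M_{m+r}\ge-\frac1m\ln\binom n{m+r}+\frac dm\ln\frac{cd^3}{n^3}=-h-o(1).$$

\medskip
\emph{The set-up for the upper bound.} Fix $0<\epsilon<\min\{h,1\}$. Reserve the last $n_2=\lceil m^{3/4}d^{1/4}\rceil$ rows, and put $n_1=n-n_2$. Then $d=o(n_2)$ and $n_2=o(m)$. For a small $\delta>0$, call the first $\lceil\delta m\rceil$ rows the \emph{core}. Let $\cU$ be the family of $(m-1)$-subsets of $[n_1]$ that contain the core. Call an ordered pair $U,U'\in\cU$ \emph{near} if $|U'\setminus U|<4\delta m$, and \emph{far} otherwise. The proportion of near pairs is at most
\begin{equation}\label{near}
\Big(\sum_{i\le4\delta m}\binom ni\Big)^2\Big/\binom{n_1-\lceil\delta m\rceil}{m-1-\lceil\delta m\rceil}\le e^{-(h-\epsilon/2)m}
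\end{equation}
for small $\delta$ and large $m$, by Stirling's formula. Fix such a $\delta<\min\{\frac14,\gamma-1\}$.

We look for $U\in\cU$ and a set $D$ of $d$ reserved rows with $\|\Phi_Dv_U\|_\infty\le t$. Any such pair shows that $M_{m+r}\le t\sqrt{d/n}\le t$.

\medskip
\emph{The upper bound for constant $d$.} Let $t=e^{-(h-\epsilon)m/d}$, and fix $q\in(p,e^{-h/d})$, so that $t\ge q^m$. With the constants of Lemma \ref{first}, put
$$\chi_{U,D}=w_{U,D}\one\{U\cup D\text{ is admissible}\}.$$
Let $S$ be the average of $\chi_{U,D}$ over all $U\in\cU$ and all $d$-sets $D$ of reserved rows. Then $\E S\to1$. We bound $\E[\chi_{U,D}\chi_{U',D'}]$ in three cases.

If $U,U'$ are near, the expectation is at most $(C_0/t)^d$. By \eqref{near}, these terms contribute $O(e^{-\epsilon m/2})$ to $\E S^2$.

If $D\cap D'=\emptyset$, then $w_{U,D}$ and $w_{U',D'}$ are independent given the first $n_1$ rows. The expectation is at most $1$.

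Finally, let $U,U'$ be far and let $j=|D\cap D'|\ge1$. Put $T=U'\cup(D\cap D')$. Admissibility of $U'\cup D'$ implies that of $T$. Integrating over the rows in $D'\setminus D$, we get
$$\E[\chi_{U,D}\chi_{U',D'}]\le(C_0/t)^j\,\E\big[w_{U,D}\one\{T\text{ is admissible},\ \|\Phi_Tv_{U'}\|_2\le t\sqrt j\}\big].$$
By Lemma \ref{exchange} with $P=U'\setminus U$, the last indicator is at most
$$(\delta m)^{-j}\sum_\Psi\one\big\{v_{T\setminus\Psi}\text{ is regular},\ \|\Phi_\Psi v_{T\setminus\Psi}\|_\infty\le Ct\sqrt m\big\}.$$
The sum runs over at most $m^j$ tuples of distinct elements of $P$. The rows in $\Psi$ belong to neither $U\cup D$ nor $T\setminus\Psi$. We may therefore integrate over them first, which gives a factor of at most $(Ct\sqrt m)^j$. Since $\E w_{U,D}\le1$, we conclude that
$$\E[\chi_{U,D}\chi_{U',D'}]\le Cm^{j/2}.$$
The proportion of pairs $D,D'$ with $|D\cap D'|=j$ is $O(n_2^{-j})=O(m^{-3j/4})$. So these terms contribute $O(m^{-1/4})$.

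Altogether $\E S^2\le1+o(1)$, and $\PP(S>0)\ge(\E S)^2/\E S^2\to1$. Hence $\frac dm\ln M_{m+r}\le-h+\epsilon$ with high probability.

\medskip
\emph{The upper bound for $d\to\infty$.} Let $d'=\lceil(1+\epsilon)d\rceil$ and $t=e^{-(h-\epsilon)m/d'}$, so that $t=e^{-o(m)}$. Fix any $q\in(p,1)$. We first collect properties that the first $n_1$ rows have with high probability.

By Lemma \ref{comp}, applied to the core with no erasures, every unit vector annihilated by the core is $\alpha$-spread for some fixed $\alpha$. By Theorem \ref{srip} with $s=m$ and $k=m+\lceil\delta m\rceil$, every $k$ of the first $n_1$ rows form a matrix with least singular value at least $c\sqrt m$. By (F1), these $n_1$ rows form a matrix of norm at most $L\sqrt m$. So for every far pair and every $\lambda\in\R$,
$$c\sqrt m\le\|\Phi_{U\cup U'}v_U\|_2=\|\Phi_{U'}(v_U-\lambda v_{U'})\|_2\le L\sqrt m\,\|v_U-\lambda v_{U'}\|_2.$$
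Thus the least singular value of $V=(v_U,v_{U'})$ is bounded below. Its range is annihilated by the core, so $V$ is $\alpha'$-spread for some fixed $\alpha'$. Now apply Theorem \ref{normal}, with a union bound over at most $4^n$ pairs. With high probability, all $v_U$ with $U\in\cU$ are $(q,C_0)$-regular, and
$$Q\big((v_U,v_{U'}),t\big)\le Ct^2\qquad\text{for all far pairs}.$$

Condition on first $n_1$ rows with these two properties. Let $S$ be the average of $w_{U,D}$ over $U\in\cU$ and all $d'$-sets $D$ of reserved rows. Then $\E S=1$. By \eqref{near}, near pairs contribute at most $C_0^{d'}e^{-\epsilon m/2}=o(1)$ to $\E S^2$. For a far pair,
$$\E[w_{U,D}w_{U',D'}]=\left(\frac{Q((v_U,v_{U'}),t)}{Q(v_U,t)\,Q(v_{U'},t)}\right)^{|D\cap D'|}\le C^{|D\cap D'|}.$$
The proportion of pairs with $|D\cap D'|=j$ is at most $\binom{d'}j(d'/n_2)^j$. Therefore
$$\E S^2\le(1+Cd'/n_2)^{d'}+o(1)=e^{o(d)}.$$
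Let $Y$ be the maximum, over $U\in\cU$, of the number of reserved rows with $|\langle\phi_i,v_U\rangle|\le t$. We have shown that $\PP(Y\ge d')\ge e^{-o(d)}$.

Changing one reserved row changes $Y$ by at most one. Also, whenever $Y\ge y$ for an integer $y$, there are $y$ rows whose values force this inequality. For such functions of independent variables, Talagrand's inequality \cite[Theorem 7.7.1]{AS} states that
$$\PP(Y\le y-\lambda\sqrt y)\,\PP(Y\ge y)\le e^{-\lambda^2/4}\qquad(\lambda>0).$$
Take $y=d'$ and $\lambda=(d'-d)/\sqrt{d'}$. Then $\PP(Y\le d)\le\exp\big(o(d)-\epsilon^2d^2/(4d')\big)\to0$. Hence, with high probability,
$$\frac dm\ln M_{m+r}\le-\frac{h-\epsilon}{1+\epsilon}+o(1).$$
In both cases $\epsilon$ was arbitrary, and the proof is complete.
\end{proof}

The function $h$ increases from $0$ to $\infty$, and $h(2)=2\ln2$. Let $\gamma_0\approx1.2938$ be the solution of $h(\gamma_0)=\ln2$.

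\begin{cor}[\textbf{Bernoulli random matrices}]\label{bern}
Let $\Phi$ be an $n\times m$ Bernoulli random matrix.
\begin{enumerate}[(i)]
\item Let $n/m\to\gamma$ and $1\le r=o(m)$. If $1<\gamma<2$, then $\frac{r+1}m\ln M_{m+r}(\Phi)\to-h(\gamma)$ in probability. If $\gamma>2$, then $M_{m+r}(\Phi)=0$ with high probability. For $1<\gamma<\gamma_0$, the limit also holds with $r=0$.
\item Let $s\le m=O(n)$ and $s/n\to\varrho\in(0,1)$, and fix $\beta\in[0,1)$. If $\beta<\min\{\frac12,1-\varrho\}$, there are constants $\theta,\omega>0$ such that $\Phi/\sqrt n$ has the SRIP of order $s$ and level $[\theta,\omega,\beta]$ with probability at least $1-Ce^{-cn}$. If $\beta>\min\{\frac12,1-\varrho\}$, then with high probability no $\theta>0$ is possible.
\end{enumerate}
\end{cor}

\begin{proof}
We have $p=\frac12$, and the vector $(1,-1)$ shows that $p_*=\frac12$. If $\gamma<2$ and $r\ge1$, then $h(\gamma)/(r+1)<\ln2$. The same holds if $\gamma<\gamma_0$ and $r=0$. So (i) follows from Theorem \ref{main}.

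For the first claim in (ii), take $k=n-\lfloor\beta n\rfloor$. Then $d\ge cn$ and $N\le2^{n+m}$, so $N^{-1/d}\ge c$. Theorem \ref{srip} with $\epsilon=\frac12$ gives $\theta$, and (F1) gives $\omega$. If $\beta>\frac12$, erase the rows in which the first two columns differ. If $\beta>1-\varrho$, keep fewer than $s$ rows. In both cases a non-zero $s$-sparse vector is annihilated.
\end{proof}

Our last statement concerns the recovery of $x$, up to sign, from the numbers $|\langle\phi_i,x\rangle|$. Balan and Wang \cite{BW} measure its stability by $\omega(\Phi)$, the minimum of $\min_{\|x\|_2=1}\|\Phi_Tx\|_2$ over all $T$ such that the rows outside $T$ do not span $\R^m$. For entries with a bounded density, the following result is in \cite{YWS}.

\begin{cor}[\textbf{phase retrieval with discrete entries}]
If $p<\frac14$ and $n=2m-1$, then $\omega(\Phi)^{1/m}\to\frac14$ in probability.
\end{cor}

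\begin{proof}
Theorem \ref{main}(i) applies with $\gamma=2$ and $r=0$. In particular, with high probability every $m$ rows span $\R^m$. The sets $T$ in the definition are then exactly those with $|T|\ge m$, so $\omega(\Phi)=\sqrt n\,M_m(\Phi)$.
\end{proof}

\section{Summary and Discussion}

Two effects limit the erasure robustness of a Bernoulli matrix. Sparse relations between columns make recovery impossible once more than half of the rows are lost. Below that ratio they do not affect the exponent, and the worst submatrix with $m+r$ rows is governed by the number of available submatrices, as in the Gaussian case. Corollary \ref{bern} proves this for all $1\le r=o(m)$. The same description holds for entries uniform on $b\ge2$ points, with the threshold $\gamma=b$, because then $p=p_*=1/b$ and $h(b)\le2\ln b$.

We have not determined the exponent for Bernoulli matrices with $r=0$ and $\gamma_0\le\gamma<2$. We expect that it is still $-h(\gamma)$, and more generally that the condition on $p$ in Theorem \ref{main} can be removed. For $\gamma>\gamma_0$ this requires small ball estimates below the scale $2^{-m}$, which cannot be obtained by exposing a single row. It would also be interesting to know whether the factor $N^{-1/d}$ in Theorem \ref{srip} is sharp when the adversary chooses columns as well as rows.

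\end{document}
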